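\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How High Is the Plateau?\\ Sharp Limits on the Effectiveness of Greedy Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy online RLHF has bounded cumulative temperature-zero regret when the
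reward class is compact and each of its members has a best-response margin
\citep{kang26}. This guarantee does not say how large the regret can be, or
whether greedy fitting is a good way to keep it small. We answer both questions
for $d$-dimensional linear rewards with two responses per prompt and margin
$\Delta$. Under the original assumptions, the worst-case total regret of greedy
alignment is $\Theta(d^2/\Delta)$. For small margins, the best learner has
regret $\Theta(d/\Delta)$. Most of the loss comes from nonconvexity, which the
class-wide margin forces on every nontrivial class. Over convex classes, with a
margin only at the truth, the same greedy algorithm has worst-case regret
$\Theta(d\log^2 d/\Delta)$ for small margins. The squared logarithm is that of
the Rademacher--Menshov inequality, and box constraints already attain it.
Beyond linear rewards, no bound uniform over prompt distributions exists: on one
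fixed class built from a single ReLU unit, the worst-case regret of greedy
alignment is $\Theta(\log T)$, while a majority vote has constant regret.
\end{abstract}

\section{Introduction}

Greedy alignment repeats two steps. It fits a reward model to all comparisons
collected so far, and it samples new responses from the reference policy tilted
by that reward. It uses no confidence sets and no exploration bonuses.

Recent theory supports this simple design. \citet{wu25} and \citet{wang26}
prove that its KL-regularized regret grows at most polylogarithmically in the
horizon. \citet{kang26} scores only the response that the fitted reward ranks
first, and proves that the resulting \emph{temperature-zero regret} stays
bounded forever. We call its limiting value the \emph{plateau}. The theorem
assumes that the fitted class is compact and that every reward in it separates
its best response from the others by a fixed margin.

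That bound depends on a loss gap obtained by compactness, which can be
arbitrarily small when some prompts are rare. Its size therefore cannot be read
off from the dimension or the margin, and it cannot be compared with what other
learners achieve. This raises a question:
\emph{How high can the plateau of greedy alignment be, and how much of that
height is the fault of the algorithm?}

\paragraph{Main contributions.}
We work with pairwise feedback and two responses per prompt. This is a special
case of the model of \citet{kang26}, so our lower bounds apply to that model.
\begin{itemize}[leftmargin=*]
\item \textbf{A quadratic plateau.}
For linear classes that satisfy the assumptions of \citet{kang26}, the
worst-case plateau is $\Theta(d^2/\Delta)$ (Theorem~\ref{thm:quad}). In the
hard instance, regret accumulates at rate $d/(\Delta t)$ for exponentially many
rounds. The minimax plateau is $\Theta(d/\Delta)$ (Theorem~\ref{thm:minimax}).

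\item \textbf{Convexity removes all but a squared logarithm.}
For convex classes with a margin at the truth, the plateau is
$O(d\log^2d/\Delta)$, and boxes attain this order (Theorem~\ref{thm:convex}).
Enlarging a class to its convex hull destroys the class-wide margin, yet it
improves the worst case by a factor of order $d/\log^2d$.

\item \textbf{No distribution-free plateau for neural rewards.}
There is a fixed one-neuron class satisfying the same assumptions on which the
worst-case regret over prompt distributions is $\Theta(\log T)$
(Theorem~\ref{thm:relu}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{\textbf{Worst-case plateau for linear rewards.} The previous guarantee
for the first row was a finite, distribution-dependent bound \citep{kang26}.
All upper bounds hold for every $\Delta$.}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Learner and class & Plateau & Lower bound holds for\\
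\midrule
Greedy, class-wide margin & $\Theta(d^2/\Delta)$ & $\Delta\le1/8$\\
Greedy, convex class, margin at the truth & $\Theta(d\log^2d/\Delta)$
 & all sufficiently small $\Delta$\\
Best learner, either setting & $\Theta(d/\Delta)$ & $\Delta\le d^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:results}
states the results and explains their mechanisms. Appendix~\ref{app:related}
discusses related work. Appendix~\ref{app:proofs} contains the proofs.

\section{Setup and greedy alignment}\label{sec:setup}

Each prompt has two responses $a\in\{-1,+1\}$, and the reference policy is
uniform. We identify a prompt with the difference $z$ of its two feature
vectors. Let $d\ge3$, let $|\cdot|$ be the Euclidean norm, and let $\mathbb B$
be the unit ball of $\R^d$. The centered linear reward with parameter $\theta$
is
\[
R_\theta(z,a)=\tfrac a2\ip{\theta}{z}.
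\]
An \emph{instance} consists of a prompt distribution $d_0$ on $\mathbb B$, a
compact set $\Theta\subseteq\mathbb B$, and a truth $\theta^\star\in\Theta$.
Prompts are drawn independently from $d_0$. Response $+1$ beats response $-1$
with probability $\sigma(\ip{\theta^\star}{z})$, where
$\sigma(y)=1/(1+e^{-y})$.

\subsection{Greedy online and offline alignment}

Fix a tilt $\eta\ge0$ and set $\hat\theta_0=0$. In round $t$, greedy alignment
receives a prompt $z_t$ and draws two responses independently from the
KL-tilted policy
$\pi_t(+1\mid z_t)=\sigma(\eta\ip{\hat\theta_{t-1}}{z_t})$. It observes the
preference and lets $\hat\theta_t$ be any measurably chosen maximizer of the
likelihood over $\Theta$. For $\eta>0$ this is the online procedure of
\citet{kang26}, who also shows that it coincides with exact online DPO over the
induced policy class. For $\eta=0$, $\hat\theta_t$ is the offline fit to $t$
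reference-logged comparisons.

Throughout, $c$ and $C$ are positive constants that depend only on $\eta$ and
may change from line to line. We write $\|u\|_A^2=u^\top Au$, and $\|\cdot\|_F$
is the Frobenius norm.

\subsection{The likelihood ratio}

A comparison is informative only when the two sampled responses differ. This
has probability $q(\ip{\hat\theta_{t-1}}{z_t})$, where $q(y)=2\sigma'(\eta y)$.
On $[-1,1]$, the function $q$ is $\eta$-Lipschitz and takes values in
$[q_0,1/2]$, with $q_0=2\sigma'(\eta)$. We can therefore generate the process
from i.i.d.\ triples $(z_t,Y_t,U_t)$. Here
$Y_t\sim\mathrm{Bernoulli}(\sigma(\ip{\theta^\star}{z_t}))$ given $z_t$, and
$U_t$ is uniform on $[0,1]$ and independent of $(z_t,Y_t)$. Put
\[
I_t=\one\{U_t\le q(\ip{\hat\theta_{t-1}}{z_t})\},\qquad
\xi_t=Y_t-\sigma(\ip{\theta^\star}{z_t}),\qquad
S_t=\sum_{s\le t}I_s\xi_sz_s .
\]
Then $S_t$ is a martingale. The error $\hat u_t=\hat\theta_t-\theta^\star$
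maximizes the log-likelihood ratio
\begin{equation}\label{eq:llr}
\Lambda_t(u)=\ip{S_t}{u}-\sum_{s\le t}I_s\,\psi_s(\ip{u}{z_s})
\end{equation}
over $\cK=\Theta-\theta^\star$, where $\psi_s(0)=\psi_s'(0)=0$ and
$\psi_s''(h)=\sigma'(\ip{\theta^\star}{z_s}+h)$. The function $\psi_s''$ is
$1$-Lipschitz, and it lies in $[1/6,1/4]$ when
$|\ip{\theta^\star}{z_s}+h|\le1$.

Let $Z\sim d_0$ be independent of everything else. The Fisher information of
one round under the policy tilted by the truth is
\[
\Sigma=\EE\big[q(\ip{\theta^\star}{Z})\,\sigma'(\ip{\theta^\star}{Z})\,
ZZ^\top\big],
\qquad c\,\EE ZZ^\top\preceq\Sigma\preceq\EE ZZ^\top .
\]
In upper bounds we assume that $\Sigma$ is invertible. This loses nothing:
projecting $\Theta$ onto the span of the support of $d_0$ changes no reward,
preserves convexity, and does not increase the dimension.

\section{The height of the temperature-zero plateau}\label{sec:results}

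\subsection{Regret and model classes}

Let $\gamma(z)=|\ip{\theta^\star}{z}|$ be the true gap. The \emph{selector} of
$\theta$ picks the response $\operatorname{sign}\ip{\theta}{z}$, with a fixed
rule for ties. The one-step and cumulative temperature-zero regrets are
\[
\cG(\theta)=\EE_Z\big[\gamma(Z)\one\{\text{the selector of $\theta$ errs at }Z\}\big],
\qquad
\Regret(T)=\sum_{t=0}^{T-1}\EE\,\cG(\hat\theta_t).
\]
The plateau is $\Regret(\infty)$. We distinguish two margin conditions.
\begin{enumerate}[leftmargin=3em]
\item[(M1)] \textbf{Margin at the truth.} $\gamma(Z)\ge\Delta$ almost surely.
\item[(M2)] \textbf{Class-wide margin.} For every $\theta\in\Theta$,
$|\ip{\theta}{Z}|\ge\Delta$ almost surely.
\end{enumerate}
The compactness condition (C1) of \citet{kang26} holds for every instance, and
the margin condition (C2) of that paper is (M2). Under (M2), parameters at
distance less than $2\Delta$ have the same selector almost surely. A class with
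two different selectors is therefore disconnected, and in particular not convex.

\subsection{A quadratic plateau under the class-wide margin}

On-policy sampling preserves the parametric estimation rate for every class.

\begin{lemma}[Estimation error]\label{lem:est}
For every instance and every $t\ge1$,
$\EE\big[(t\|\hat u_t\|_\Sigma^2)^2\big]\le Cd^2$.
\end{lemma}

To turn this into a regret bound, we pretend that the whole error points along
the prompt being evaluated. This appears to waste a factor of $d$. The next
theorem shows that it does not.

\begin{theorem}[Quadratic plateau]\label{thm:quad}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under (M1), and hence under (M2), $\Regret(\infty)\le Cd^2/\Delta$.
\item For every $d\ge3$ and $\Delta\in(0,1/8]$, there is an instance satisfying
(M2), with fewer than $d$ prompts, such that
\[
\EE\,\cG(\hat\theta_t)\ge\frac{c\,d}{\Delta\,t}
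\qquad\text{whenever}\qquad
\frac{d^2}{\Delta^2}\le t\le2^d\,\frac{d^2}{\Delta^2}.
\]
In particular, $\Regret(\infty)\ge c\,d^2/\Delta$. On the same class and
prompts, another learner has plateau $O(\log d/\Delta)$ under every truth.
\end{enumerate}
\end{theorem}

The hard class has about $d/2$ wrong components. Each errs on one rare prompt,
and each can vary about $d/2$ spare coordinates that never affect a decision.
Fitting noise in the spare coordinates gains log-likelihood of order $d$. The
evidence from the rare prompt overcomes this gain only after regret of order
$d/\Delta$ has been paid. The components have geometrically decreasing radii,
so they take the lead in turn, all using the same spare coordinates.

The one-step KL-regularized regret is at most
$\frac\eta8\EE_Z\ip{\hat u_t}{Z}^2$, which has mean $O(d/t)$ by
Lemma~\ref{lem:est}. Throughout the window in part (b), greedy alignment thus
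does no better in order under the temperature-zero criterion than under the
KL-regularized one.

\subsection{Convex classes and the Rademacher--Menshov factor}

Now let $\Theta$ be convex. We compare greedy alignment with a Gaussian model.
For $g\sim N(0,\Sigma)$ and $\rho\ge0$, define
\[
Q(v)=\ip{g}{v}-\tfrac12\|v\|_\Sigma^2,\qquad
v(\rho)=\argmax_{v\in\rho\cK}Q(v),\qquad F(\rho)=Q(v(\rho)).
\]
The vector $v(\sqrt t)$ plays the role of $\sqrt t\,\hat u_t$. Since $\cK$ is
convex and contains $0$, the sets $\rho\cK$ increase with $\rho$. Hence the
continuous function $F$ is nondecreasing, and strong concavity of $Q$ gives
\begin{equation}\label{eq:budget}
\|v(\rho')-v(\rho)\|_\Sigma^2\le2\big(F(\rho')-F(\rho)\big)
\quad(\rho\le\rho'),\qquad
0=F(0)\le F\le\tfrac12\|g\|_{\Sigma^{-1}}^2 .
\end{equation}
So the gain from fitting noise, at most $d/2$ on average, is a single budget
shared by all time scales. It cannot be reused as in Theorem~\ref{thm:quad}.
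Moreover, \eqref{eq:budget} is the increment bound satisfied by the partial
sums of an orthogonal series, and it yields the same maximal inequality.

\begin{lemma}[Maximal inequality along the path]\label{lem:max}
If $\Theta$ is convex, then
$\EE\sup_{\rho\ge0}\ip{v(\rho)}{Z}^2\le Cd\log^2d$.
\end{lemma}

The actual process has a logistic loss, an adaptive design, and prompts that
may be arbitrarily rare. The next lemma controls all three, with no lower bound
on the eigenvalues of $\Sigma$.

\begin{lemma}[Gaussian comparison]\label{lem:couple}
Let $\Theta$ be convex, $\alpha=d^{-9}$, and $w_t=v(\alpha\sqrt t)/\sqrt t$.
For each $t\ge1$, there are a coupling of $g\sim N(0,\Sigma)$ with the data, an
event $\cE_t$, and a random variable $X_t\ge0$ such that
\[
t\|\hat u_t-w_t\|_\Sigma^2\le C(1+X_t)\ \text{ on }\cE_t,\qquad
\PP(\cE_t^c)\le Cd^{-2},\qquad
\sum_{t\ge1}\frac{\EE X_t}{t}\le Cd\log d .
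\]
\end{lemma}

\begin{theorem}[Plateau for convex classes]\label{thm:convex}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\Theta$ is convex and (M1) holds, then
$\Regret(\infty)\le Cd\log^2d/\Delta$.
\item For every $d\ge3$ and every sufficiently small $\Delta$ (depending on $d$
and $\eta$), there is an instance satisfying (M1) in which $\Theta$ is a box
and $\Regret(\infty)\ge c\,d\log^2d/\Delta$.
\end{enumerate}
\end{theorem}

Part (a) applies to the convex hull of any class satisfying (M2), including the
hard class of Theorem~\ref{thm:quad}. Part (b) uses box constraints, the type
of constraint imposed in the simulations of \citet{kang26}.

\subsection{The minimax benchmark}

Both excess factors, $d$ and $\log^2d$, can be avoided by replacing the
constraint with a penalty. Let $\varphi(y)=\log(1+e^y)$ on $[-1,1]$, extended
to a $C^2$ function with constant second derivative outside this interval. The
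\emph{ridge learner} always compares the two distinct responses and uses
\[
\tilde\theta_t=\argmin_{\theta\in\R^d}\
\sum_{s\le t}\big[\varphi(\ip{\theta}{z_s})-Y_s\ip{\theta}{z_s}\big]
+\tfrac12|\theta|^2 .
\]
If it instead samples from the reference policy and discards identical pairs,
its plateau doubles.

\begin{theorem}[Minimax plateau]\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under (M1), the ridge learner has plateau at most $Cd/\Delta$, with $C$
absolute.
\item Let $\Delta\le d^{-1/2}$ and $\Theta=\{-\Delta,\Delta\}^d$, and let $d_0$
be uniform on the standard basis, so that (M2) holds. Every learner, however it
chooses comparisons and selectors, has plateau at least $d/(4\Delta)$ under
some truth in $\Theta$.
\end{enumerate}
\end{theorem}

\subsection{No distribution-free plateau beyond linear rewards}

The bounds above hold uniformly in $d_0$. The theorem of \citet{kang26} also
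covers neural rewards, and there this uniformity fails. Let the prompts be the
unit circle $\mathbb S^1$ together with one extra point $x_0$. Consider the
rewards $R(x,a)=af(x)/2$, where $f$ is either $f^\star\equiv1/2$ or one of
\[
f_{\omega,b}(x_0)=-\tfrac12,\qquad
f_{\omega,b}(x)=\tfrac12+(\ip{\omega}{x}-b)_+\quad(x\in\mathbb S^1),
\]
with $\omega\in\mathbb S^1$ and $b\in[1/2,1]$. This class is compact in the
supremum norm and has class-wide margin $1/2$. It has two selectors, which
differ only at $x_0$.

\begin{theorem}[One ReLU unit]\label{thm:relu}
Under the truth $f^\star$, greedy alignment over this class satisfies
\[
c\log T\le\sup_{d_0}\Regret(T)\le C\log T
\]
for all sufficiently large $T$. A majority vote at $x_0$ has plateau bounded by
an absolute constant, for every truth in the class and every $d_0$.
\end{theorem}

\section{Conclusion}

Bounded temperature-zero regret does not make greedy alignment optimal. With a
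class-wide margin, the best distribution-free guarantee for linear rewards has
order $d^2/\Delta$, and a one-neuron class admits no such guarantee. A margin
at the truth together with convexity gives $d\log^2d/\Delta$, and a ridge
penalty gives the optimal $d/\Delta$.

Our upper bounds are proved for two responses per prompt, and we have not
optimized their dependence on $\eta$. The lower bound for boxes uses margins
that are exponentially small in $d$. For larger margins, up to $d^{-1/2}$, we
locate the worst convex plateau only between $d/\Delta$ and $d\log^2d/\Delta$.

\appendix

\section{Related works}\label{app:related}

\paragraph{Greedy alignment.}
The closest work is \citet{kang26}, whose procedure and criterion we study.
\citet{kang26b} extends that analysis to personalized rewards and gives
two-instance lower bounds on the dependence on the horizon and on the target
accuracy. Those bounds do not address dimension or separate greedy fitting from
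other learners. \citet{wu25} and \citet{wang26} study the KL-regularized
criterion, and \citet{slivkins25} characterize when unregularized greedy
learning has sublinear regret.

\paragraph{Constant gap-dependent regret.}
Constant regret under feature diversity appears in \citet{hao20} and
\citet{papini21}. For preference feedback, \citet{ji24} obtain
$\widetilde O(d^2/\Delta)$ with high probability using an optimistic algorithm,
so the order in Theorem~\ref{thm:quad}(a) is familiar. In linear contextual
bandits with unrestricted action sets, a quadratic dependence on $d$ is
necessary for every learner \citep{quasi26}. Our quadratic lower bound has a
different cause: it holds with two responses, where other learners avoid it.
The nearly linear dependence on $d$ achieved by ridge predictors is known from
selective sampling \citep{cesa09}. We include Theorem~\ref{thm:minimax} because
isolating the factor $\log^2d$ requires a benchmark with no logarithms. Its
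proof uses exchangeability in the manner of \citet{mourtada22}.

\paragraph{Suboptimality of maximum likelihood.}
Empirical minimizers can have suboptimal risk over rich classes \citep{birge93}
and under convex constraints \citep{chatterjee14}. In our linear examples the
estimation error has the usual order $d/t$, and the loss comes from how its
direction changes over time. A succession of wrong leaders also underlies the
gap between MDL and Bayesian prediction found by \citet{poland06}. The
logarithmic growth of likelihood ratios in unidentifiable networks, which
drives Theorem~\ref{thm:relu}, goes back to \citet{fukumizu03}.

\paragraph{Orthogonal series.}
The dyadic chaining in Lemma~\ref{lem:max} is the classical argument of
Rademacher and Menshov, and Hilbert-type matrices are the standard way to show
that it is sharp; see \citet{kashin89}. What we add is that constrained
likelihood maximization obeys this inequality and can attain it.

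\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Basic technical lemmas}

Let $m(z)=z^\top\Sigma^{-1}z$, so that $\EE m(Z)\le Cd$ and
$\ip{u}{z}^2\le\|u\|_\Sigma^2\,m(z)$. The selector of $\theta^\star+u$ can err
at $z$ only if $|\ip{u}{z}|\ge\gamma(z)$. Round $t=0$ contributes at most $1$
to the regret, and we omit it from upper bounds. Comparison with an integral
gives
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\min\{\delta^2,(a/t)^2\}\le2a\delta\qquad(a,\delta\ge0).
\end{equation}

\begin{lemma}[Martingale moments]\label{lem:mom}
Let $M_t=\sum_{s\le t}\zeta_s$ be a martingale in a Euclidean space. Suppose
that $|\zeta_s|^2\le b$ and $\EE[|\zeta_s|^2\mid\text{past}]\le a/t$ for
$s\le t$. Then $\EE|M_t|^2\le a$ and $\EE|M_t|^4\le4a^2+3ab$.
\end{lemma}

\begin{proof}
Orthogonality of increments gives $\EE|M_s|^2\le as/t$. Now take expectations
in
\[
|M+\zeta|^4\le|M|^4+4|M|^2\ip{M}{\zeta}+8|M|^2|\zeta|^2+3|\zeta|^4
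\]
with $M=M_{s-1}$ and $\zeta=\zeta_s$, and sum over $s$.
\end{proof}

\begin{lemma}[Yurinskii's coupling; {\citealp[Chapter~10, Theorem~10]{pollard02}}]
\label{lem:yur}
Let $\zeta_1,\dots,\zeta_t$ be independent centered vectors in $\R^k$, and let
$B=k\sum_s\EE|\zeta_s|^3<\infty$. Their sum can be coupled with a centered
Gaussian vector $G$ of the same covariance so that
\[
\PP\Big(\Big|\sum_s\zeta_s-G\Big|>3\Big)\le C_0B\big(1+|\log B|/k\big),
\]
where $C_0$ is absolute. In particular, this probability is at most $C\sqrt B$.
\end{lemma}

For a fixed round $t$ and $\lambda\ge1$, write
\[
V_\lambda=\lambda\Id+t\Sigma,\qquad V=V_1,\qquad
\ell_\lambda(z)=z^\top V_\lambda^{-1}z .
\]
Then $\ell_\lambda\le1/\lambda$ and $t\,\EE\ell_\lambda(Z)\le Cd$. Since
$I_s\ge\one\{U_s\le q_0\}$, the adaptive design dominates an i.i.d.\ one:
\begin{equation}\label{eq:design}
\sum_{s\le t}I_sz_sz_s^\top\succeq q_0t\Sigma+E_t,\qquad
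E_t=\sum_{s\le t}\big(\one\{U_s\le q_0\}z_sz_s^\top-q_0\EE ZZ^\top\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We have $\Lambda_t(\hat u_t)\ge0$, $\psi_s(h)\ge h^2/12$ on the relevant range,
and $|\hat u_t|\le2$. By \eqref{eq:llr} and \eqref{eq:design},
\[
q_0t\|\hat u_t\|_\Sigma^2\le12\ip{S_t}{\hat u_t}-\hat u_t^\top E_t\hat u_t
\le\big(12|V^{-1/2}S_t|+2\|V^{-1/2}E_t\|_F\big)\|\hat u_t\|_V .
\]
Since $\|\hat u_t\|_V^2\le4+t\|\hat u_t\|_\Sigma^2$, it follows that
\[
t\|\hat u_t\|_\Sigma^2\le C\big(1+|V^{-1/2}S_t|^2+\|V^{-1/2}E_t\|_F^2\big).
\]
Both $V^{-1/2}S_t$ and $V^{-1/2}E_t$ are sums of martingale differences of norm
at most $2$, with conditional second moments at most $\EE\ell_1(Z)\le Cd/t$.
Lemma~\ref{lem:mom} completes the proof.
\end{proof}

\subsection{The quadratic plateau}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(a)]
For fixed $z$, Lemma~\ref{lem:est} and Markov's inequality give
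\begin{equation}\label{eq:tail}
\PP\big(|\ip{\hat u_t}{z}|\ge\gamma(z)\big)
\le C\Big(\frac{d\,m(z)}{t\,\gamma(z)^2}\Big)^2 .
\end{equation}
By \eqref{eq:sum} with $\delta=1$, these probabilities sum over $t$ to at most
$Cd\,m(z)/\gamma(z)^2$. Multiply by $\gamma(z)$ and integrate over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(b)]
\emph{The instance.}
Let $k=\lfloor(d-1)/2\rfloor\ge d/4$, and take orthonormal vectors
$e_0,e_1,\dots,e_k,e_1',\dots,e_k'$. Let $\mathcal W$ be the span of the
$e_i'$, and let $\eps\in(0,1/2]$ be a constant chosen below. The prompts are
\[
x_j=2\Delta e_0-4\Delta e_j,\qquad x_j'=\tfrac12(e_0+e_j'),\qquad j=1,\dots,k .
\]
Prompt $x_j$ has probability $p_j=\eps^{2j+4}/k$. The prompts $x_j'$ share the
remaining probability, which exceeds $1/2$, equally. Set $\theta^\star=e_0/2$,
$r_j=\Delta\eps^j$, and
\[
\Theta=\{\theta^\star\}\cup\bigcup_{j=1}^k\Theta_j,\qquad
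\Theta_j=\{\theta^\star+\tfrac12e_j+y:\ y\in\mathcal W,\ |y|\le r_j\}.
\]
All these vectors lie in $\mathbb B$. Every $\theta\in\Theta$ has
$\ip{\theta}{x_i'}\ge1/8$. Also, $\ip{\theta}{x_j}$ equals $-\Delta$ on
$\Theta_j$ and $\Delta$ elsewhere in $\Theta$. Thus (M2) holds, and
$\cG=\Delta p_j$ on $\Theta_j$.

Let $t_j=(\eps k/r_j)^2=k^2\Delta^{-2}\eps^{2-2j}$, using the same formulas for
indices beyond $k$. Fix $j\le k$ and $t\in[t_j,t_{j+1})$. Let $S'$ be the
projection of $S_t$ onto $\mathcal W$, let $N_i$ count the appearances of
$x_i'$ up to round $t$, and let $L_i=\Lambda_t(e_i/2)$. Each prompt is
orthogonal either to $\mathcal W$ or to all of $e_1,\dots,e_k$. Hence, for
$y\in\mathcal W$,
\begin{equation}\label{eq:split}
\Lambda_t(\tfrac12e_i+y)=L_i+\Lambda_t(y),\qquad
\ip{S'}{y}-|y|^2\max_lN_l\le\Lambda_t(y)\le\ip{S'}{y}.
\end{equation}

\emph{An event of constant probability.}
The increments of $S'$ have norm at most $1$ and conditional second moment at
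least $q_0/48$. So $q_0t/48\le\EE|S'|^2\le t$, and Lemma~\ref{lem:mom} gives
$\EE|S'|^4\le7t^2$. By the Paley--Zygmund inequality, there is $a\in(0,1/4]$,
depending only on $\eta$, with $\PP(|S'|\ge a\sqrt t)\ge4a$.

The variances of the $N_l$ sum to at most $t$, and $t\ge k^2$. Therefore
$\EE\max_lN_l\le t/k+\sqrt t\le2t/k$. For $i\ge j$ we have
$tp_i\Delta^2\le k\eps^{2(i-j)+4}$, so
\[
\sum_{i\ge j}\EE|L_i|\le\sum_{i\ge j}
\big(2\Delta\sqrt{tp_i}+\tfrac12tp_i\Delta^2\big)\le5\eps^2k .
\]
Three applications of Markov's inequality show that, with probability at least
$a$,
\begin{equation}\label{eq:event}
a\sqrt t\le|S'|\le\frac{\sqrt t}{a},\qquad
\max_lN_l\le\frac{2t}{ak},\qquad
\sum_{i\ge j}|L_i|\le\frac{5\eps^2k}{a}.
\end{equation}

\emph{The leader on this event.}
The vector $y=(\eps k/\sqrt t)\,S'/|S'|$ has norm at most $r_j$. By
\eqref{eq:split} and \eqref{eq:event},
\[
\Lambda_t(\tfrac12e_j+y)\ge a\eps k-7\eps^2k/a .
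\]
On the other hand, $r_{j+2}\sqrt t\le\eps^2k$. So the log-likelihood ratio is
at most $6\eps^2k/a$ at $\theta^\star$ and on every $\Theta_i$ with $i\ge j+2$.
Choose $\eps=a^2/14$. Then the first bound strictly exceeds the second, and
every maximizer lies in some $\Theta_i$ with $i\le j+1$. Consequently
\[
\EE\,\cG(\hat\theta_t)\ge a\Delta p_{j+1}\ge\frac{a\eps^8k}{\Delta t}.
\]
This holds for all $t\in[t_1,t_{k+1})$. Since $\eps\le1/224$ and
$d/4\le k\le d$, that interval contains $[d^2/\Delta^2,2^dd^2/\Delta^2]$.
Summing over $t$ gives $\Regret(\infty)\ge cd^2/\Delta$.

\emph{A better learner.}
Sample from the reference policy, and select $-1$ only at those prompts $x_j$
whose current $L_j$ exceeds $\log k$. The plateau of this rule is $\Delta$
times the expected number of visits at which it errs. Along the visits to
$x_j$, $L_j$ is a random walk with steps in $\{0,\pm\Delta\}$. It is the
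log-likelihood ratio of gap $-\Delta$ against gap $\Delta$, and its drift has
order $\Delta^2$.

If the true gap at $x_j$ is $\Delta$, then $e^{L_j}$ is a martingale, so the
walk ever exceeds $\log k$ with probability at most $1/k$. By Hoeffding's
inequality, it then spends $O(\Delta^{-2})$ visits above that level in
expectation. At most one prompt has true gap $-\Delta$. By the same inequality,
its walk spends $O(\Delta^{-2}\log d)$ visits at or below $\log k$ in
expectation. The plateau is therefore $O(\log d/\Delta)$.
\end{proof}

\subsection{Convex classes}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Fix $g$ and $\bar\rho<\infty$. Put $A=2F(\bar\rho)\le\|g\|_{\Sigma^{-1}}^2$ and
$n=\lceil\log_2d\rceil$. By continuity, there are
$0=\rho_0\le\dots\le\rho_{2^n}=\bar\rho$ with $2F(\rho_i)=iA2^{-n}$. For
$\rho\in[\rho_i,\rho_{i+1}]$, \eqref{eq:budget} gives
\[
\ip{v(\rho)-v(\rho_i)}{Z}^2\le A\,m(Z)/d,
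\]
and the right side has mean at most $CA$.

Each $v(\rho_i)$ is a sum of increments of $v$ over dyadic blocks of indices,
with at most one block of each length $1,2,\dots,2^n$. For a given length, the
squared $\Sigma$-norms of all the increments sum to at most $A$, by
\eqref{eq:budget}. So the largest squared inner product of such an increment
with $Z$ has mean at most $CA$. Minkowski's inequality now gives
\[
\EE_Z\sup_{\rho\le\bar\rho}\ip{v(\rho)}{Z}^2\le C(n+2)^2\|g\|_{\Sigma^{-1}}^2 .
\]
Let $\bar\rho\to\infty$ and use $\EE\|g\|_{\Sigma^{-1}}^2\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $L=\alpha^{-2}$, let $\mu_i$ be the eigenvalues of $\Sigma$, and put
\[
n_t=\sum_i\min\{t\mu_i,\,1,\,L/(t\mu_i)\}.
\]
Informally, $n_t$ counts the directions that are first being resolved around
round $t$. Comparison with an integral gives
\begin{equation}\label{eq:nt}
\sum_{t\ge1}n_t/t\le d(2+\log L).
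\end{equation}
Fix $t$. Write $Q_t(u)=Q(\sqrt t\,u)$, $w=w_t$, and $D=\hat u_t-w$. Then $w$
maximizes $Q_t$ over $\alpha\cK\subseteq\cK$. Whatever the coupling, we have
$|w|\le2\alpha$ and $|D|\le2$, and \eqref{eq:budget} gives
$\|w\|_{V_L}^2\le4+\|g\|_{\Sigma^{-1}}^2$.

\emph{Step 1: curvature.}
Let $\Gamma$ be the least $\lambda\ge1$ with
$E_t\succeq-\frac{q_0}2V_\lambda$. By \eqref{eq:design},
\begin{equation}\label{eq:curv}
\sum_{s\le t}I_s\ip{D}{z_s}^2\ge\tfrac{q_0}{2}\,t\|D\|_\Sigma^2-\Gamma .
\end{equation}
Since $|z|\le1$, we have $\ell_\lambda(z)^2\le z^\top V_\lambda^{-2}z$. Markov's
inequality therefore gives, for $\lambda\ge1$,
\[
\PP(\Gamma>\lambda)\le C\,\EE\|V_\lambda^{-1/2}E_tV_\lambda^{-1/2}\|_F^2
\le Ct\,\EE\ell_\lambda(Z)^2
\le C\sum_i\frac{t\mu_i}{(\lambda+t\mu_i)^2}.
\]
In particular, $\PP(\Gamma>L)\le Cd/L$. Integrating over $\lambda\in[1,L]$
gives
\[
\EE[\min\{\Gamma,L\}-1]\le
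C\sum_i\frac{t\mu_i}{1+t\mu_i}\cdot\frac{L}{L+t\mu_i}\le Cn_t .
\]

\emph{Step 2: removing adaptivity.}
Let $I_s^\star=\one\{U_s\le q(\ip{\theta^\star}{z_s})\}$, and define the
i.i.d.\ sums
\[
S^\star=\sum_{s\le t}I_s^\star\xi_sz_s,\qquad
H^\star=\sum_{s\le t}I_s^\star\psi_s''(0)z_sz_s^\top .
\]
Both the covariance of $S^\star$ and the mean of $H^\star$ equal $t\Sigma$.
Put
\[
A=\sum_{s\le t}\ell_1(z_s),\qquad
A'=\|V^{-1/2}(H^\star-t\Sigma)\|_F^2,\qquad
N=\sum_{s\le t}|I_s-I_s^\star|\,\ell_L(z_s).
\]
Then $\EE A\le Cd$ and $\EE A'\le Cd$. Given the past and $z_s$, the event
$I_s\ne I_s^\star$ has probability at most $\eta|\ip{\hat u_{s-1}}{z_s}|$.
Lemma~\ref{lem:est} gives $\EE\ip{\hat u_{s-1}}{z_s}^2\le Cd/s$ for $s\ge2$,
and this is trivial for $s=1$. Also $\EE\ell_L(Z)^2\le Cd/(Lt)$. By the
Cauchy--Schwarz inequality,
\[
\EE N\le C\sum_{s\le t}\sqrt{d/s}\,\sqrt{d/(Lt)}\le C\alpha d .
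\]

\emph{Step 3: the coupling.}
Let $P$ project onto the eigenvectors of $\Sigma$ with $t\mu_i\ge L$. Then
$\|Pz\|_{V^{-1}}^2\le2\ell_L(z)\le2\alpha^2$. If $P\ne0$, apply
Lemma~\ref{lem:yur} to $\zeta_s=I_s^\star\xi_sV^{-1/2}Pz_s$, for which
$B\le C\alpha d^2$. This defines $Pg$ so that
\[
\PP\big(\|P(S^\star-\sqrt t\,g)\|_{V^{-1}}>3\big)\le C\sqrt\alpha\,d .
\]
Draw $(\Id-P)g$ independently. Since $P$ commutes with $\Sigma$, this gives
$g\sim N(0,\Sigma)$. Orthogonality of martingale increments gives
$\EE\|P(S_t-S^\star)\|_{V^{-1}}^2\le2\EE N$. In the other directions we use
only second moments:
\[
X':=\|(\Id-P)(S_t-\sqrt t\,g)\|_{V^{-1}}^2,\qquad
\EE X'\le C\sum_{i:\,t\mu_i<L}\frac{t\mu_i}{1+t\mu_i}\le Cn_t .
\]
Let $\cE_t$ be the event on which all of the following hold:
\begin{gather*}
\Gamma\le L,\qquad N\le\alpha d^3,\qquad
\max\{A,A',\|w\|_{V_L}^2\}\le d^3,\\
\|P(S^\star-\sqrt t\,g)\|_{V^{-1}}\le3,\qquad
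\|P(S_t-S^\star)\|_{V^{-1}}\le1 .
\end{gather*}
The preceding bounds and Markov's inequality give $\PP(\cE_t^c)\le Cd^{-2}$.

\emph{Step 4: comparing gradients.}
Let $h_s=\ip{w}{z_s}$ and $r=\nabla\Lambda_t(w)-\nabla Q_t(w)$. Then
\begin{align*}
r={}&(S_t-\sqrt t\,g)+(t\Sigma-H^\star)w\\
&+\sum_{s\le t}(I_s^\star-I_s)\psi_s''(0)h_sz_s
+\sum_{s\le t}I_s\big(\psi_s''(0)h_s-\psi_s'(h_s)\big)z_s .
\end{align*}
We have $|h_s|\le\min\{2\alpha,\|w\|_{V_L}\sqrt{\ell_L(z_s)}\}$ and
$|\psi_s''(0)h_s-\psi_s'(h_s)|\le h_s^2$. On $\cE_t$, the $V^{-1}$-norms of the
four terms are therefore at most
\[
4+\sqrt{X'},\qquad 2\alpha\sqrt{A'}\le2,\qquad
\|w\|_{V_L}\sqrt{NA}\le1,\qquad 2\alpha\|w\|_{V_L}A\le2,
\]
respectively. Hence $\|r\|_{V^{-1}}^2\le C(1+X')$ on $\cE_t$.

\emph{Step 5: using convexity.}
Optimality of $\hat u_t$ over the convex set $\cK$ gives
$\ip{\nabla\Lambda_t(\hat u_t)}{D}\ge0$. Since $\psi_s''\ge1/6$ along the
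segment from $w$ to $\hat u_t$,
\[
\tfrac16\sum_{s\le t}I_s\ip{D}{z_s}^2\le\ip{\nabla\Lambda_t(w)}{D}
=\ip{\nabla Q_t(w)}{D}+\ip{r}{D}.
\]
Let $\kappa=q_0/12$ and $\Phi_t=F(\sqrt t)-F(\alpha\sqrt t)$. Since
$w+\kappa D\in\cK$, we have $Q_t(w+\kappa D)-Q_t(w)\le\Phi_t$. Equivalently,
\[
\ip{\nabla Q_t(w)}{D}\le\Phi_t/\kappa+\tfrac\kappa2\,t\|D\|_\Sigma^2 .
\]
Combining these two inequalities with \eqref{eq:curv} yields
\[
\tfrac\kappa2\,t\|D\|_\Sigma^2\le\Gamma/6+\Phi_t/\kappa
+\|r\|_{V^{-1}}\sqrt{4+t\|D\|_\Sigma^2}.
\]
Thus $t\|D\|_\Sigma^2\le C(1+X_t)$ on $\cE_t$, where
$X_t=\min\{\Gamma,L\}-1+X'+\Phi_t$.

It remains to sum over $t$. The function $\bar F=\EE F$ does not depend on the
couplings. It is continuous and nondecreasing, with values in $[0,d/2]$.
Therefore
\[
\sum_{t\ge1}\frac{\EE\Phi_t}{t}
=\int_0^\infty\sum_{t\ge1:\ \rho^2\le t<L\rho^2}\frac1t\;d\bar F(\rho)
\le\frac d2(1+\log L).
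\]
Together with \eqref{eq:nt}, this gives $\sum_t\EE X_t/t\le Cd\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
Write $\gamma=\gamma(Z)$, $m=m(Z)$, and $D_t=\hat u_t-w_t$. An error of
$\hat\theta_t$ at $Z$ falls into at least one of four cases.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{$\cE_t$ fails.} By \eqref{eq:tail}, such an error has probability
at most $C\min\{d^{-2},(dm/(t\gamma^2))^2\}$ given $Z$. By \eqref{eq:sum}, these
probabilities sum to at most $Cm/\gamma^2$. This case contributes at most
$Cd/\Delta$.

\item \emph{$|\ip{w_t}{Z}|\ge\gamma/2$.} The probability of this event depends
only on the law of $g$, so we may use one $g$ for all rounds. The event implies
$t\le4\sup_\rho\ip{v(\rho)}{Z}^2/\gamma^2$. By Lemma~\ref{lem:max}, this case
contributes at most $Cd\log^2d/\Delta$.

\item \emph{$\cE_t$ holds, $X_t\le1$, and $|\ip{D_t}{Z}|\ge\gamma/2$.}
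Lemma~\ref{lem:couple} forces $t\le Cm/\gamma^2$. This case contributes at most
$Cd/\Delta$.

\item \emph{$\cE_t$ holds, $X_t>1$, and $|\ip{D_t}{Z}|\ge\gamma/2$.} The loss
$\gamma$ is at most $4\ip{D_t}{Z}^2/\Delta$, whose mean over $Z$ is at most
$CX_t/(t\Delta)$. By Lemma~\ref{lem:couple}, this case contributes at most
$Cd\log d/\Delta$.
\end{enumerate}
Adding the four contributions proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
For $d$ below any absolute constant, the claim follows from
Theorem~\ref{thm:minimax}(b), applied to greedy alignment over
$[-\Delta,\Delta]^d$. So let $k=d-1$ be large.

\emph{An orthogonal Hilbert-type matrix.} Define
\[
O_{ji}=\frac1{k\sin(\pi(j-i+\frac12)/k)},\qquad1\le i,j\le k .
\]
To see that $O$ is orthogonal, let
$\phi_y=k^{-1/2}(e^{2\pi\sqrt{-1}\,ny/k})_n\in\mathbb C^k$, where $n$ runs from
$-\frac{k-1}2$ to $\frac{k-1}2$ in unit steps. Summing a geometric series gives
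\[
\ip{\phi_y}{\phi_{y'}}=\frac{\sin\pi(y-y')}{k\sin(\pi(y-y')/k)}
\qquad(0<|y-y'|<k).
\]
So $(\phi_i)_{i\le k}$ and $(\phi_{j+1/2})_{j\le k}$ are orthonormal bases, and
their change-of-basis matrix is $((-1)^{j-i}O_{ji})$. Hence $O$ is orthogonal.
Since $0<\sin y\le y$ on $(0,\pi)$, we also have
\begin{equation}\label{eq:hilbert}
O_{ji}>0\quad(i\le j),\qquad\sum_{i\le j}O_{ji}\ge\frac{\log j}{\pi}.
\end{equation}

\emph{The instance.}
Write $\R^d=\R e_0\oplus\R^k$, let $o_j$ be the $j$th row of $O$, and put
$h=(\log k)/30$. Prompt $x_j=2\Delta e_0-2^{j-k-1}o_j$ has probability
$p_j=\kappa4^{-j}$, where $\kappa$ is the normalizing constant. Let
$\theta^\star=e_0/2$ and
\[
\Theta=\Big\{\theta_b=\theta^\star+2^{k+1}\Delta\,b:\
b\in\prod_{i=1}^k[0,2^{-i}/h]\Big\}.
\]
For small $\Delta$, all these vectors lie in $\mathbb B$. We have
\[
\ip{\theta_b}{x_j}=\Delta\big(1-2^j\ip{b}{o_j}\big),\qquad
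\EE\ip{\theta_b-\theta^\star}{Z}^2=\kappa\Delta^2|b|^2 .
\]
In particular, every true gap equals $\Delta$.

\emph{The limit $\Delta\to0$.}
Fix $\tau>0$, and let $t=\lfloor\tau/\Delta^2\rfloor$ and
$\rho=\sqrt{\kappa\tau/8}$. All fitted and true gaps are $O(\Delta)$, so
$q\to1/2$ and $\sigma'\to1/4$ uniformly over histories. The martingale that
multiplies $b$ in \eqref{eq:llr} has increments $O(\Delta)$, and its
conditional covariance tends to $\rho^2\Id$. By the martingale central limit
theorem, it converges in law to $\rho g$, where $g\sim N(0,\Id)$. The remaining
sum in \eqref{eq:llr} tends to $\rho^2|b|^2/2$ in probability, uniformly on the
box.

The limit $\rho\ip{g}{b}-\rho^2|b|^2/2$ has a unique maximizer $b^\infty$ on
the box, given by
\[
\rho b_i^\infty=\min\{(g_i)_+,\ \rho2^{-i}/h\}.
\]
By the argmax theorem, the fitted $b$ converges in law to $b^\infty$.

\emph{Errors in the limit.}
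Fix $j\ge k/2$, suppose that $h2^j\le\rho\le h2^{j+1}$, and let
$X=\rho\ip{b^\infty}{o_j}$. The variables $\rho b_i^\infty$ are independent
with variance at most $1$, so $X$ has variance at most $1$. For $i\le j$, their
means are at least $\EE\min\{(g_1)_+,1\}>0.3$. For $i>j$, they lie in
$[0,2^{j-i+1}]$. By \eqref{eq:hilbert} and $|O_{ji}|\le1$,
\[
\EE X\ge\tfrac1{11}\log j-2\ge2h+2
\]
for large $k$. Chebyshev's inequality gives $\PP(X>2h)\ge3/4$. On this event
$2^j\ip{b^\infty}{o_j}>1$, which is an open condition implying an error at
$x_j$.

The values of $\tau$ corresponding to this range of $\rho$ form an interval of
length $24h^24^j/\kappa$. By the portmanteau theorem and Fatou's lemma,
\begin{align*}
\liminf_{\Delta\to0}\Delta\Regret(\infty)
&=\liminf_{\Delta\to0}\sum_jp_j\int_0^\infty
\PP\big(\hat\theta_{\lfloor\tau/\Delta^2\rfloor}\text{ errs at }x_j\big)\,d\tau\\
&\ge\frac k2\cdot\frac34\cdot24h^2=\frac{k\log^2k}{100}.\qedhere
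\end{align*}
\end{proof}

\subsection{The minimax benchmark}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Here $I_s=1$. Define $\psi_s$ with $\varphi''$ in place of $\sigma'$, so that
$\psi_s''$ is $1$-Lipschitz and lies in $[1/6,1/4]$ on all of $\R$. Put
\[
u_t=\tilde\theta_t-\theta^\star,\qquad W_t=\Id+\sum_{s\le t}z_sz_s^\top,
\qquad l_t=z_t^\top W_t^{-1}z_t .
\]
As a function of $u$, the round-$t$ objective has gradient
$\sum_{s\le t}\psi_s'(\ip{u}{z_s})z_s+u+\theta^\star-S_t$ and Hessian at least
$W_t/6$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:lev}
\sum_tl_t^2\le\sum_tz_t^\top W_t^{-2}z_t
\le\sum_t\tr(W_{t-1}^{-1}-W_t^{-1})\le d .
\end{equation}

\emph{Linearization.}
Let $G_t=\Id+\sum_{s\le t}\psi_s''(0)z_sz_s^\top\succeq W_t/6$ and
$y_t=G_t^{-1}(S_t-\theta^\star)$. Given the prompts, the $\xi_s$ are
independent, centered, and bounded by $1$. Since
$G_t^{-1}W_tG_t^{-1}\preceq36W_t^{-1}$, we get
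\begin{equation}\label{eq:fourth}
\EE\big[\ip{y_t}{z_s}^4\mid z_1,\dots,z_t\big]\le C(z_s^\top W_t^{-1}z_s)^2 .
\end{equation}
The gradient at $y_t$ is $\sum_sa_sz_s$ with $|a_s|\le\ip{y_t}{z_s}^2$, and
$\|\sum_sa_sz_s\|_{W_t^{-1}}^2\le\sum_sa_s^2$. Strong convexity gives
\[
\sum_{s\le t}\ip{u_t-y_t}{z_s}^2\le\|u_t-y_t\|_{W_t}^2
\le36\sum_{s\le t}\ip{y_t}{z_s}^4 .
\]
By exchangeability of the rounds and \eqref{eq:fourth},
$\EE\ip{u_t-y_t}{z_t}^2\le C\,\EE l_t^2$.

\emph{Stability.}
The gradient of the round-$(t-1)$ objective at $u_t$ is
$(\xi_t-\psi_t'(\ip{u_t}{z_t}))z_t$. Strong convexity and $W_t\preceq2W_{t-1}$
give
\[
|\ip{u_t-u_{t-1}}{z_t}|\le12\,l_t\,(1+|\ip{u_t}{z_t}|).
\]
Write $\gamma=\gamma(z_t)\le1$. If $\tilde\theta_{t-1}$ errs at $z_t$, then
either $|\ip{u_t}{z_t}|\ge\gamma/2$ or $l_t\ge\gamma/36$. Therefore
\[
\EE\,\cG(\tilde\theta_{t-1})\le
\EE\big[\gamma\one\{|\ip{y_t}{z_t}|\ge\gamma/4\}\big]
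+\frac C\Delta\,\EE\big[\ip{u_t-y_t}{z_t}^2+l_t^2\big].
\]
The last terms sum to at most $Cd/\Delta$, by \eqref{eq:lev}.

\emph{The linear term.}
Let $\Sigma_0=\EE ZZ^\top$ and $m_0(z)=z^\top\Sigma_0^{-1}z\ge|z|^2$. In the
identity
\[
z^\top W_n^{-1}z=\min_{a\in\R^n}\Big\{\sum_sa_s^2+\Big|z-\sum_sa_sz_s\Big|^2\Big\},
\]
take $a_s=z^\top\Sigma_0^{-1}z_s/n$. Then $\sum_sa_sz_s$ has mean $z$, and each
of the two terms has expectation at most $m_0(z)/n$. For $t\ge3$, take two
disjoint blocks of $\lfloor(t-1)/2\rfloor$ rounds before round $t$. Given
$z_t=z$, $l_t$ is at most the quadratic form computed from either block, and
these two forms are independent. Hence
$\EE[l_t^2\mid z_t=z]\le Cm_0(z)^2/t^2$. This also holds for $t\le2$, since
$l_t\le|z_t|^2$. By \eqref{eq:fourth} and \eqref{eq:sum},
\[
\sum_t\PP\big(|\ip{y_t}{z_t}|\ge\gamma(z)/4\mid z_t=z\big)
\le Cm_0(z)/\gamma(z)^2 .
\]
Multiplying by $\gamma(z)$ and using $\EE m_0(Z)\le d$ completes the proof.
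\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
We use Assouad's method. Take two truths that differ only in coordinate $i$.
Only comparisons at the $i$th prompt distinguish them, and each has KL
divergence at most $\Delta^2/2$. For $t\le d/\Delta^2$, the laws of the first
$t$ rounds therefore have KL divergence at most $1/2$. By Pinsker's inequality,
their total variation distance is at most $1/2$. Under a uniformly random
truth, every selector based on these rounds thus errs at each prompt with
probability at least $1/4$. Summing $\Delta/4$ over $0\le t\le d/\Delta^2$
proves the claim.
\end{proof}

\subsection{The one-neuron class}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
All gaps lie in $[-1,1]$, so the representation by $(Y_t,U_t)$ still applies.

\emph{Lower bound.}
Let $M=\lfloor T^{1/6}\rfloor$, $n=\lceil2T/M\rceil$, and
$h=\sqrt{(\log M)/n}$. Give $x_0$ probability $p=\eps(\log T)/T$, with $\eps$
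chosen below. Spread the remaining probability evenly over $M$ equally spaced
points $x_1,\dots,x_M$ of the circle. For large $T$ we have
$h\le1-\cos(2\pi/M)$. So $f_{x_i,1-h}$ raises the gap by $h$ at $x_i$ and at no
other grid point.

Draw in advance, for each grid point, the labels of its successive informative
comparisons. Let $L_i(k)$ be the log-likelihood ratio of gap $1/2+h$ against
gap $1/2$ for the first $k$ labels at $x_i$. Under the raised gap, its
increments have mean in $[h^2/12,h^2/8]$ and variance at most $h^2/4$. By
Kolmogorov's inequality, for large $T$ the event
\[
B_i=\big\{kh^2/12-\sqrt{\log M}\le L_i(k)\le\tfrac12\log M
\ \text{ for all }k\le n\big\}
\]
has probability at least $3/4$ under the raised gap. By a change of measure, it
has probability at least $\frac34M^{-1/2}$ under the truth. The $B_i$ are
independent, so one of them occurs with probability $1-o(1)$.

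The number of informative comparisons at $x_i$ is at most the number of visits
to $x_i$, and at least the number of visits with $U_s\le q_0$. By Chernoff
bounds, with probability $1-o(1)$ it lies in $[cn,n]$ for all $i\ge1$ and all
$t\in[T/2,T]$. With probability $1-o(1)$, $x_0$ also appears at most $2pT$
times, and each appearance changes the log-likelihood ratio by at most $1/2$.
On these events, some $f_{x_i,1-h}$ has log-likelihood ratio at least
\[
\tfrac{c}{12}\log M-\sqrt{\log M}-\eps\log T
\]
against $f^\star$ throughout $[T/2,T]$. This is positive if $\eps$ is a small
enough constant and $T$ is large. The fitted reward then differs from
$f^\star$, so it errs at $x_0$ in all these rounds. Thus
$\Regret(T)\ge(1-o(1))\,pT/4\ge c\log T$.

\emph{Upper bound.}
Let $p=d_0(\{x_0\})$. The functions $f_{\omega,b}$ have a $1/T$-net of size at
most $CT^2$ in the supremum norm. If the fit errs at a round $1\le t\le T$,
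then some element of the net has log-likelihood ratio at least $-1$. For a
fixed element, the square root of the one-round likelihood ratio has
conditional mean at most $1$, and at most $1-c$ on an informative comparison at
$x_0$. So the square root of its likelihood ratio after $t$ rounds has mean at
most $e^{-cpt}$. Markov's inequality and a union bound give
\[
\Regret(T)\le1+p\sum_{t\ge1}\min\{1,CT^2e^{-cpt}\}\le C\log T .
\]

\emph{Majority vote.}
Select $+1$ on the circle. At $x_0$, compare the two responses and follow the
majority of past outcomes there. By Hoeffding's inequality, this rule errs at
the $k$th visit to $x_0$ with probability exponentially small in $k$. These
probabilities sum to an absolute constant.
\end{proof}

\end{document}
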